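# Group Testing with General Correlation When Scheduled Tests Can Be Cancelled

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the semi-non-adaptive group testing model of Nikpey, Sarkar and Saeedi Bidokhti, the pools are scheduled in advance and the tester decides only when to stop. We ask what happens if the tester may cancel any scheduled test, and how long the schedule must be for cancellation to replace adaptivity.

Let the infected set $X$ have an arbitrary distribution on sets of at most $u$ out of $n\ge 2u$ nodes. Let $u$ be large, and let the permitted error probability $\epsilon$ be small but at least $2^{-u}$. For every $N\ge Cu\log(n/\epsilon)$, we give one random schedule of at most $N$ pools on which, for every such distribution, the expected number of tests performed is at most
$$H(X)+(1+\eta)\frac{u\ell}{\log (N/(u\ell))}+Cu,\qquad \ell=\log\min\{u/\epsilon,\ n/u\}.$$
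Here $\eta>0$ is arbitrary and $C$ depends only on $\eta$. In the worst case over distributions, the excess over $H(X)$ is optimal up to a factor $1+O(\eta)$ and an additive $O_\eta(u)$. This holds even if the pools may be tailored to the distribution and tested in any order. For symmetric noise, we give a schedule of length $O(u\log(n/\epsilon))$ on which the coefficient of $H(X)$ is the inverse of the channel capacity.

## 1 Introduction

Group testing identifies the infected members of a population by testing pools. A pool is positive if it contains an infected member. When infections are correlated, the entropy $H(X)$ of the infected set can be far smaller than its size suggests, and a good strategy should exploit this.

Nikpey, Sarkar and Saeedi Bidokhti [1] describe arbitrary correlation by a distribution on the edges of a hypergraph. With at most $u$ infected nodes, their adaptive algorithm needs $O(H(X)+u)$ tests in expectation. They also introduce semi-non-adaptive group testing (SNAGT), in which the sequence of pools is fixed and only the stopping time depends on the results. Its appeal is that subjects receive their appointments at the outset, and unneeded appointments are called off later. Their guarantee in this model is $O(uH(X)+u\log n)$.

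SNAGT calls off only a final segment of the schedule, although the same motivation permits calling off any appointment. This suggests a question. *If every test must be scheduled in advance, but any test may be cancelled, how close to $H(X)$ can one get with a schedule of a given length?* We determine this trade-off in the worst case over distributions, for the range of parameters stated in Theorem 2.1.

Section 2 gives the model and the main theorem. Section 3 describes the algorithm, Section 4 analyzes it, and Section 5 compares it with earlier guarantees. Section 6 proves the lower bounds, Section 7 treats noise, and Section 8 concludes.

### 1.1 Related Work

Gonen, Langberg and Sprintson [2] introduced group testing on a general hypergraph $(V,E)$. For edges of size $d$, Vorobyev [3] gave an adaptive algorithm with $\log|E|+2\sqrt{d\log|E|}+O(d)$ tests. De Bonis [4] studied algorithms with few stages. The adaptive and multi-stage algorithms in [1–4] form new pools after seeing results, and do not limit the number of pools that might be requested.

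Knill and Muthukrishnan [5] raised the trade-off between pools constructed and tests performed, for the worst-case depth of a decision tree. The closest result to ours is that of Dagan, Filmus, Gabizon and Moran [6]. To identify a *single* element of $[n]$ without error using $H+r$ questions on average under every prior, they show that $\Theta(rn^{1/r})$ permitted questions are necessary and sufficient. In our problem, infected nodes can hide one another, and the tests must be taken in a prescribed order. Choosing which queries to make from a given stream is also the theme of selective sampling [8].

Several of our ingredients are known.

- Learning an object one symbol at a time with alphabetic search trees [7] is the method of [6].
- Discarding candidates that occur in negative pools is standard; see [12].
- Isolating infected nodes in random buckets comes from [9]. Finding short signatures before identities comes from bit-mixing coding [10], and spreading an identity over many buckets is used in [10, 11].
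- Our lower bound combines a count of short certificates, as in [6], with the notion of a node hidden by positive tests, as in [13].

Our work lies in combining these under an arbitrary joint distribution while losing nothing in the coefficient of $H(X)$, and arbitrarily little in the coefficient of the next term.

### 1.2 Contributions

Throughout, at most $u$ nodes are infected, and guarantees are averaged over a random schedule.

- For large $u$, $n\ge2u$, small $\epsilon\ge2^{-u}$ and $N\ge Cu\log(n/\epsilon)$, we determine the worst-case excess over $H(X)$, including the constant of its main term (Theorem 2.1).
- For large $u$ and error $1/u$, a schedule of length $O(u\log n)$ needs only $H(X)+O(u\log u)$ of its tests in expectation. For any fixed $\gamma>0$, length $O(u\log n+u^{1+\gamma})$ reduces this to $H(X)+O_\gamma(u)$ (Corollary 5.1).
- If results are flipped with a fixed probability $\delta<1/2$, a schedule of length $O_\delta(u\log(n/\epsilon))$ needs $H(X)/(1-h(\delta))+O_\delta(u\log(u\log(n)/\epsilon))$ tests in expectation (Theorem 7.1).

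## 2 Problem Formulation

### 2.1 Scheduled Group Testing

Logarithms are in base 2, and $h$ is the binary entropy function. Let $V=[n]$. The target edge $X\subseteq V$ is drawn from a distribution $\mathcal D$. We call $\mathcal D$ *$u$-bounded* if $|X|\le u$ always.

**Testing.** A *schedule* is a sequence of pools $T_1,T_2,\ldots\subseteq V$, possibly random and independent of $X$. A *policy* knows $\mathcal D$ and the schedule. It visits the pools once, in order, and tests or cancels each on the basis of earlier results. A test of $T$ is positive if and only if $T\cap X\ne\emptyset$. SNAGT is the case in which the tested pools form an initial segment.

**Recovery.** The policy outputs a set $\hat X$. Let $L$ be the number of tests performed, and let $P_e=\Pr(\hat X\ne X)$.

**Objective.** The *redundancy* $R=R(n,u,\epsilon,N)$ is the infimum of the numbers $\rho$ with the following property. There is one random schedule of length at most $N$ on which every $u$-bounded $\mathcal D$ has a policy with $P_e\le\epsilon$ and $\mathbb E[L]\le H(X)+\rho$.

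Put
$$\ell=\log\min\{u/\epsilon,\ n/u\},\qquad \Lambda=\frac{N}{u\ell}.$$

**Theorem 2.1.** *For every $\eta\in(0,1)$ there is a constant $C$ such that, if*
$$u\ge C,\qquad n\ge 2u,\qquad 2^{-u}\le\epsilon\le 1/C,\qquad N\ge Cu\log(n/\epsilon),\tag{1}$$
*then*
$$\max\Big\{(1-\eta)\frac{u\ell}{\log\Lambda}-7u,\ \frac u{10}\Big\}\ \le\ R\ \le\ (1+\eta)\frac{u\ell}{\log\Lambda}+Cu.$$
*The lower bound is witnessed by a single distribution. It holds even if the $N$ pools depend on that distribution and may be tested in any adaptive order.*

Condition (1) gives $\ell\ge1$ and $\Lambda\ge C$. The uniform distribution on $u$-sets requires $N\ge\log\binom nu-1$. Hence the condition on $N$ is necessary up to a constant factor when $u\le n^{1-\Omega(1)}$ and $\epsilon\ge n^{-O(1)}$.

### 2.2 Preliminaries

Our schedules are built from independent random choices. We regard each choice as revealed just before the first pool that uses it. The *history* consists of the choices revealed and the results obtained so far. Our policies use only the history, so unrevealed choices are independent of the pair formed by $X$ and the history.

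Suppose a performed test is positive with probability $\pi$, given the history including its pool. We call $1-h(\pi)\in[0,1]$ its *waste*.

**Lemma 2.2.** *$\mathbb E[L]\le H(X)+\mathbb E[\text{total waste}]$.*

*Proof.* Revealing a random choice does not change the posterior of $X$. A test lowers the entropy of the posterior by $h(\pi)$ in expectation. Hence the expected sum of $h(\pi)$ over the performed tests is at most $H(X)$. ∎

**Theorem 2.3** (Gilbert and Moore [7])**.** *A random variable $J$ on a finite ordered set can be determined by questions "is $J\le j$?", using at most $H(J)+2$ questions in expectation.*

We also use the standard inequality
$$1-h(\pi)\le(2\pi-1)^2\tag{2}$$
and Hoeffding's inequality in the following form. If each of $j$ events has probability at most $p$ given the outcomes of the earlier ones, then at least $pj+x$ of them occur with probability at most $e^{-2x^2/j}$.

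## 3 Scheduled Testing: An Algorithmic Approach

### 3.1 Challenges

An adaptive algorithm removes a known infected node from all later pools. A schedule cannot do so, and every pool containing that node becomes useless. Thus even confirming a correct guess is costly, since nearly all other nodes must be covered by scheduled pools that avoid the guess.

The fixed order causes a second difficulty. The searches for different infected nodes are interleaved, and under correlation each search changes the posterior used by the others.

### 3.2 Overview and Ideas

The algorithm makes two *passes*. A pass starts from a guess $Y$ for $X$ and gives every node a short random signature. Stage 1 finds a list of $O(u)$ signatures that includes those of the infected nodes. Stage 2 finds the node behind each listed signature.

A pass is much cheaper when $Y$ is nearly right, because one test then clears the surroundings of about $k$ guessed nodes at once. We therefore run a pass of low accuracy to obtain $Y$, and then a pass of high accuracy.

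### 3.3 The Proposed Algorithm

A pass has integer parameters $k\ge2$, $q\ge4k^2$ and $a\ge1$. Set
$$M=u2^a,\qquad B=\lceil u/k^2\rceil,\qquad r=\Big\lceil\frac{a}{\log(q/(2k^2))}\Big\rceil,\qquad w=1+\Big\lceil\frac{\log n}{a}\Big\rceil.$$
Then $r\le a$, $q^r\ge2^a$, and $a+\log n\le aw\le2a+\log n$.

The guess $Y$ is determined by the history before the pass and has $|Y|\le u$. It affects the policy but not the schedule.

Choose a uniformly random map $\sigma:V\to[M]$. We call $\sigma(v)$ the *signature* of $v$ and write $X_s=X\cap\sigma^{-1}(s)$. A set of signatures stands for the pool of all nodes having those signatures.

**Stage 1: schedule.** There are $r$ rounds. In each round, the signatures are placed independently and uniformly in the cells of an array with $B$ rows and $q$ columns. A *segment* is an interval of one row with at most $k$ cells deleted. It stands for the pool given by the signatures in its cells.

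A row has at most $q^{k+2}$ segments. For each row in turn, the schedule contains $q^3$ consecutive copies of the list of its segments. Any adaptive sequence of at most $q^3$ segment tests can therefore be performed in order, by taking the $i$th test from the $i$th copy.

**Stage 1: policy.** A cell is *marked* if it contains an element of $\sigma(Y)$, and *occupied* if it contains an element of $\sigma(X)$. In a row with $j$ marked cells, proceed as follows.

1. Cut the row into at most $j/k+1$ intervals, each with at most $k$ marked cells. Delete the marked cells, and test each resulting nonempty segment.
2. In each positive segment, let $J$ be the position of the first occupied cell, with $J=\infty$ if there is none. Find $J$ by Theorem 2.3, using its posterior distribution. Repeat on the cells after $J$, until $J=\infty$ or no cells remain.

Each question in step 2 is a segment test. A segment with $i$ cells needs at most $i$ searches of at most $i$ tests each. So a row needs at most $q+q^2\le q^3$ tests.

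A signature *survives* if its cell is marked or occupied in every round. The policy knows the survivors, and they include $\sigma(X\cup Y)$. If there are more than $8u$ survivors, the pass *aborts* and returns $\emptyset$.

**Stage 2: schedule.** There are $80a$ frames. In each frame, the signatures are placed independently and uniformly in $16u$ buckets. For each bucket, with pool $P$, the schedule lists:

- the pool $P$;
- $w$ *halving pools* $P\cap A$, each with a fresh uniformly random $A\subseteq V$;
- the $q$ colour classes of $P$ under a fresh uniformly random colouring $V\to[q]$.

**Stage 2: policy.** A survivor $s$ is *isolated* in a frame if its bucket contains no other survivor. In that case $P\cap X=X_s$. For the survivor under consideration, write
$$p_v=\Pr(X_s=\{v\}\mid\text{history}).$$
All survivors start *open*. On reaching the bucket of an isolated open survivor $s$, do the following.

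1. If this is the first frame in which $s$ is isolated, test $P$. If it is negative, close $s$ without output. If it is positive and $s=\sigma(y)$ for some $y\in Y$, close $s$ with one such $y$ as output.
2. While halving pools remain in the bucket and $\max_vp_v\le1/2$, test the next one.
3. If some $v$ has $p_v>1/2$, *check* $v$ by testing the colour class that contains it.

Work on $s$ ends, and $s$ is closed, as soon as one of the following applies.

- **(A)** Some $v$ has had $r$ positive checks. Output $v$.
- **(B)** A total of $aw$ halving pools have been tested for $s$. Output any $v\in\sigma^{-1}(s)$ such that $X_s=\{v\}$ agrees with these $aw$ results, if there is one.
- **(C)** A total of $18a$ checks have been made for $s$, and (A) does not apply. Output nothing.

All other pools are cancelled, and the pass returns the set $\hat X$ of outputs. The decision to halve or to check is always made before the set $A$ or the colouring is revealed.

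## 4 Analysis

The upper bound rests on the following guarantee for one pass.

**Lemma 4.1.** *Let $m=\mathbb E|X\setminus Y|$.*

1. *The pass schedules $O(uaq^{k+5}+u\log n)$ pools, with an absolute implied constant.*
2. *Its expected waste is at most $r(u/k+B+6m)+120u+2awu2^{-a}$.*
3. *It aborts with probability at most $2^{-6u}$. Moreover, $|\hat X|\le|X|$ always, and*
$$\mathbb E\big[|X\setminus\hat X|\cdot\mathbf 1_{\text{no abort}}\big]\le50u2^{-a}.$$

We first treat Stage 1. We then bound the waste of the halving tests and the number of checks, and finally the errors.

**Finding the survivors.**

**Lemma 4.2.** *For every fixed $\sigma$, Stage 1 has expected waste at most $r(u/k+B+4m)$ and aborts with probability at most $2^{-6u}$.*

*Proof.* Step 1 makes at most $u/k+B$ tests per round.

The results of a search in step 2 determine $J$ and are determined by $J$. So, given the history at its start, the expected sum of $h(\pi)$ over the search is $H(J)$. By Theorem 2.3, its expected waste is at most 2.

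A segment with $j\ge1$ occupied cells needs at most $j+1\le2j$ searches. There are at most $|X\setminus Y|$ unmarked occupied cells in a round. Hence step 2 has expected waste at most $4m$ per round.

Now condition on $X$, $Y$ and the cells of $\sigma(X\cup Y)$ in all rounds. The other signatures survive independently, each with probability at most $(2u/(Bq))^r\le(2k^2/q)^r\le2^{-a}$. An abort requires at least $6u$ of them to survive. This has probability at most $(eM2^{-a}/(6u))^{6u}=(e/6)^{6u}\le2^{-6u}$. ∎

In the next three proofs we first condition on the history at the end of Stage 1, which fixes at most $8u$ survivors, and then average over that history.

**Halving tests.** We pay for their waste with a convex function of the posterior. Tests made for other signatures can only increase such a function in expectation, so the interleaving does no harm.

**Lemma 4.3.** *The expected waste of all halving tests is at most $112u+2awu2^{-a}$.*

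*Proof.* Fix a survivor $s$, and put
$$\Phi=\sum_vp_v^2,\qquad b=\Pr(|X_s|\ge2\mid\text{history}).$$
Each $p_v$ is a martingale, so $\Phi$ is a submartingale with values in $[0,1]$. We claim that a halving test for $s$ satisfies
$$\mathbb E[\text{waste}]\le14\,\mathbb E[\Delta\Phi]+4b,\tag{3}$$
conditionally on the history just before $A$ is revealed. This is clear if $b>1/4$, so assume $b\le1/4$.

We know that $X_s\neq\emptyset$, so $\sum_vp_v=1-b$. The test is positive with probability $\pi=\sum_{v\in A}p_v+b'$ for some $b'\in[0,b]$. Thus
$$2\pi-1=\sum_v\pm p_v+(2b'-b),$$
with independent uniform signs. By (2), the expected waste is at most $2\Phi+2b^2$.

For $p_v>0$, let $\pi_v$ be the probability, given $A$, of the result that $X_s=\{v\}$ would produce. Every other node lies on the same side of $A$ as $v$ with probability $1/2$. Since $p_v\le1/2$,
$$\mathbb E_A[\pi_v]\le p_v+\frac{1-b-p_v}{2}+b\le\frac78.$$
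The test changes $p_v$ to $p_v/\pi_v$ with probability $\pi_v$, and to 0 otherwise. By Jensen's inequality, the new value of $\Phi$ has expectation
$$\sum_vp_v^2\,\mathbb E_A[1/\pi_v]\ge\frac87\Phi.$$
So $2\Phi\le14\,\mathbb E[\Delta\Phi]$, which proves (3).

Sum (3) over the halving tests for $s$. All other steps have $\mathbb E[\Delta\Phi]\ge0$, so the first terms total at most 14 in expectation. The expected sum of the values $b$ is the expected number of these tests made on the event $|X_s|\ge2$. This is at most $aw\Pr(|X_s|\ge2)$.

Finally, sum over the survivors. The expected number of signatures with $|X_s|\ge2$ is at most $\binom u2/M\le u2^{-a}/2$, and the bound follows. ∎

**Checks.** Call a check of $v$ for $s$ *right* if $X_s=\{v\}$. Given the history, every check is right with probability more than $1/2$. A right check is positive.

**Lemma 4.4.** *The expected number of checks is at most $2rm$.*

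*Proof.* It is at most twice the expected number of right checks. Signatures in $\sigma(Y)$ are closed in step 1, so a right check concerns a node of $X\setminus Y$. By (A), each such node receives at most $r$ right checks. ∎

**Errors.** Say that a survivor $s$ *fails* if it is still open at the end, or if $|X_s|=1$ and (A), (B) or (C) closes it without outputting the node of $X_s$.

**Lemma 4.5.** *Each survivor fails with probability at most $6\cdot2^{-a}$.*

*Proof.* We bound the four ways to fail.

*Remaining open.* An isolated frame that leaves $s$ open contains $w$ halving tests or a check for $s$. So $s$ is closed within $19a$ isolated frames. It is isolated independently in each frame with probability at least $1/2$. Fewer than $20a$ of the $80a$ frames isolate it with probability at most $e^{-10a}$.

*Rule (A).* Consider the first check of each node checked for $s$. At most one of these is right, so the expected number of nodes checked is at most 2. Given $X$ with $X_s=\{x\}$, a check of $v\ne x$ is positive with probability $1/q$, because the colouring is fresh. After a negative check, $p_v=0$ and $v$ is never checked again. So (A) causes failure with probability at most $2q^{-r}\le2\cdot2^{-a}$.

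*Rule (B).* Given $X$ with $X_s=\{x\}$, a node $v\ne x$ agrees with $x$ on each fresh set $A$ with probability $1/2$. So (B) causes failure with probability at most $n2^{-aw}\le2^{-a}$.

*Rule (C).* At most $r\le a$ of the $18a$ checks are right. Hence at least $12a$ are negative, or at least $5a$ are positive but not right. Each check is negative with conditional probability at most $1/2$. Given $X$ with $|X_s|=1$, each is positive but not right with conditional probability at most $1/q\le1/9$. In both cases Hoeffding's inequality applies with $j=18a$ and $x=3a$. So (C) causes failure with probability at most $2e^{-a}$. ∎

*Proof of Lemma 4.1.* The pass schedules at most $rBq^{k+5}+1280au(1+w+q)$ pools, which gives part 1. Part 2 follows from Lemmas 4.2–4.4, adding at most $8u$ tests of whole buckets.

For part 3, Lemma 4.2 bounds the abort probability. There is at most one output for each $s$ with $X_s\ne\emptyset$, and none for other $s$, so $|\hat X|\le|X|$.

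If there is no abort, a node $x\in X$ is output unless $\sigma(x)$ fails or $x$ shares its signature with another node of $X\cup Y$. Since $\sigma$ is independent of $(X,Y)$, the expected number of nodes $x$ that share a signature in this way is at most $u\cdot2u/M=2u2^{-a}$. The remaining nodes have distinct signatures. By Lemma 4.5, at most $48u2^{-a}$ of them are lost in expectation. ∎

*Proof of the upper bound in Theorem 2.1.* Choose $k$ with $(1+7/k)(1+3/k)\le1+\eta/2$, and let $q=\lfloor\Lambda^{1/(k+6)}\rfloor$. Take $C$ sufficiently large in terms of $k$ and $\eta$. Since $\Lambda\ge C$, we have $q\ge4k^2$ and $\log(q/(2k^2))\ge(\log\Lambda)/(k+7)$. Therefore
$$r\le\frac{(k+7)a}{\log\Lambda}+1.\tag{4}$$
Run a first pass with $a=\lceil2\log\Lambda\rceil$ and the empty guess. Then run a second pass with fresh randomness, with $a=\lceil\ell+2\log\Lambda\rceil$, and with the output of the first pass as its guess.

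*Length.* In both passes $a\le4\ell\log\Lambda$. Hence $uaq^{k+5}\le4N\Lambda^{-1/(k+6)}\log\Lambda$. Also $u\log n\le N/C$. So each pass has length at most $N/2$.

*Waste.* In both passes $2^{-a}\le\Lambda^{-2}$, and (1) gives $\log n\le\ell\Lambda$. Thus
$$2awu2^{-a}\le2u(2a+\log n)2^{-a}\le2u+2u\ell/\Lambda.$$
The first pass has $r=O(k)$ by (4), and $m\le u$. Its expected waste is at most $O(ku)+2u\ell/\Lambda$.

By Lemma 4.1(3), the second pass has
$$m\le u(2^{-6u}+50\Lambda^{-2})\le u/(6k^2).$$
Also $B\le2u/k^2$. Its expected waste is therefore at most
$$\Big(\frac{(k+7)\ell}{\log\Lambda}+O(k)\Big)\frac uk\Big(1+\frac3k\Big)+122u+\frac{2u\ell}\Lambda.$$
Since $4/\Lambda\le\eta/(2\log\Lambda)$, the total is at most $(1+\eta)u\ell/\log\Lambda+O(ku)$. Lemma 2.2 gives the required bound on $\mathbb E[L]$.

*Error when $\ell=\log(u/\epsilon)$.* As $|\hat X|\le|X|$, an error implies $X\setminus\hat X\ne\emptyset$. Hence $P_e\le2^{-6u}+50u2^{-\ell}\Lambda^{-2}\le\epsilon$.

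*Error when $\ell=\log(n/u)<\log(u/\epsilon)$.* Here we simplify the second pass. It has $M\ge n$, so we take $\sigma$ to be a fixed injection, and Lemma 4.2 still applies. Stage 2 now consists of $F=\lceil\log(16u/\epsilon)\rceil$ frames that list only the bucket pools. Each survivor is tested the first time it is isolated, and its node is output if the test is positive.

This stage schedules $O(u\log(n/\epsilon))$ pools and performs at most $8u$ tests, so the bounds on length and waste remain valid. The error probability is at most $2^{-6u}+8u2^{-F}\le\epsilon$. ∎

## 5 Improving Prior Results

Fix $\eta=1/2$. Under (1), Theorem 2.1 gives
$$R=\Theta\Big(u+\frac{u\ell}{\log\Lambda}\Big).$$
In this range, cancellation achieves $H(X)+O(u)$ for all distributions if and only if $\log\Lambda=\Omega(\ell)$.

**Corollary 5.1.** *Let $u$ be sufficiently large, $n\ge2u$ and $\epsilon=1/u$. There are random schedules with the following guarantees for all $u$-bounded distributions.*

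1. *Length $O(u\log n)$ and $\mathbb E[L]\le H(X)+O(u\log u)$.*
2. *For any fixed $\gamma>0$, length $O(u\log n+u^{1+\gamma})$ and $\mathbb E[L]\le H(X)+O_\gamma(u)$.*
3. *If $u\le(\log n)^c$ for a fixed $c>0$, length $O(u\log n)$ and $\mathbb E[L]\le H(X)+O_c(u)$.*

*Proof.* We have $\ell\le2\log u$, which gives part 1. In part 2, $\log\Lambda\ge\max\{1,\gamma\log u-\log\ell\}=\Omega_\gamma(\ell)$. Part 3 is part 2 with $\gamma=1/c$. ∎

Part 1 replaces the bound $O(uH(X)+u\log n)$ of [1] for tests scheduled in advance, at the price of allowing any test to be cancelled. Parts 2 and 3 recover the fully adaptive bound $O(H(X)+u)$ of [1], with coefficient 1 on the entropy.

**Remark 5.2.** The SNAGT bound in [1] assumes only that $\beta=\Pr(|X|>u)$ is $o(1/n)$. To cover this case, run our policy for $\mathcal D$ conditioned on $|X|\le u$, and stop if an impossible result occurs. This adds at most $\beta$ to the error. Since $(1-\beta)H(X\mid|X|\le u)\le H(X)$, it adds at most $\beta N$ to the bound on $\mathbb E[L]$. In part 1 this extra term is $o(u)$.

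Stopping alone cannot give these guarantees. This follows from a standard conditioning argument, as in [14].

**Claim 5.3.** *Let $u\ge2$ and $n\ge\max\{4u,32\}$. For every random schedule there is a $u$-bounded distribution with $H(X)\le\log n$ on which every SNAGT policy with $P_e\le1/4$ has $\mathbb E[L]=\Omega(u\log n/\log u)$.*

*Proof.* For a set $K$ of at most $u-1$ nodes, let $\mathcal D_K$ be the law of $K\cup\{x\}$ with $x$ uniform on $V$. Suppose every $\mathcal D_K$ has such a policy with $\mathbb E[L]\le t$. Let $K$ consist of $u-1$ independent uniform nodes.

By Markov's inequality, the schedule, $K$ and the first $\lfloor4t\rfloor$ results determine $x$ with probability at least $1/2-u/n\ge1/4$. By Fano's inequality, these results have entropy at least $\frac14\log n-1$ given the schedule and $K$. A pool of size $\tau n$ contributes at most $(1-\tau)^{u-1}h(\tau)=O((\log u)/u)$. ∎

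For $u=\lceil\log n\rceil$, stopping thus needs $\Omega(\log^2n/\log\log n)$ tests on a class of distributions for which cancellation needs $O(\log n)$.

## 6 Lower Bound and Optimality

In this section the $N$ pools may depend on the distribution and may be tested in any adaptive order. We assume (1), with $C$ sufficiently large.

### 6.1 The Term $u$

We use the example from [2] and [1]. Let $X$ be a uniform $u$-subset of a fixed set of $u+1$ nodes. A test has a predetermined result unless it contains exactly one of these nodes.

Fix the randomness of the algorithm, and follow the branch on which all such single-node tests are positive. At most $j$ edges leave this branch during the first $j$ tests. So the algorithm stops within $j$ tests and is correct on at most $j+1$ edges.

With $j=\lfloor u/4\rfloor$, we get $\Pr(L>u/4)\ge1-\epsilon-(j+1)/(u+1)\ge1/2$. Hence
$$\mathbb E[L]-H(X)\ge u/8-\log(u+1)\ge u/10.$$

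### 6.2 The Term $u\ell/\log\Lambda$

If $\log\Lambda>\ell$, the remaining lower bound in Theorem 2.1 is negative and there is nothing more to prove. Otherwise it follows from the next proposition.

**Proposition 6.1.** *Assume (1) and $\log\Lambda\le\ell$. There is a $u$-bounded distribution with $H(X)\le7u$ on which every algorithm restricted to $N$ pools, with $P_e\le\epsilon$, has $\mathbb E[L]\ge(1-\eta)u\ell/\log\Lambda$.*

The target will be a large core together with a few stray nodes. To rule out further strays, the negative tests must cover nearly all nodes while avoiding the core. A small family of pools can do this cheaply for only a few cores.

*Proof.* Note that $\ell\ge\log C$ is large. Put
$$\gamma=\eta/8,\qquad n'=\lfloor u2^\ell\rfloor\le n,\qquad d=\lfloor\gamma u\rfloor,\qquad t=(1-4\gamma)\frac{u\ell}{\log\Lambda}.$$
Only nodes of $V'=[n']$ will be infected, so we regard pools as subsets of $V'$.

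*Choosing the cores.* A *core* is a subset of $V'$ of size $u-d$. Call a core $K$ *cheap* for a family of $N$ pools if some subfamily of at most $t$ pools leaves uncovered a set $U$ with $K\subseteq U$ and $|U|\le2u\ell^2$.

For large $C$ we have $1\le t\le N$ and $eN/t\le\Lambda^{1+\gamma}$. We also have $2u\ell^2/n'\le4\ell^22^{-\ell}\le2^{-(1-\gamma)\ell}$. So a uniformly random core is cheap for a fixed family with probability at most
$$\Big(\frac{eN}t\Big)^t\Big(\frac{2u\ell^2}{n'}\Big)^{u-d}\le2^{(1-3\gamma)u\ell}\,2^{-(1-2\gamma)u\ell}=2^{-\gamma u\ell}.$$

Draw $Q=2Nn'$ independent uniform cores. For a fixed family, at least $\gamma Q$ of them are cheap with probability at most $2^Q2^{-\gamma^2u\ell Q}\le2^{-Q}$. There are at most $2^{Nn'}$ families. We can therefore fix cores $K_1,\dots,K_Q$ such that, for *every* family of $N$ pools, fewer than $\gamma Q$ are cheap.

*The distribution.* Let $\theta=2^{-\ell}/\ell$. Choose $I$ uniformly from $[Q]$. Then choose $W\subseteq V'\setminus K_I$ with $|W|\le d$, with probability proportional to $\theta^{|W|}$. Set $X=K_I\cup W$.

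Deleting a node from $W$ divides its weight by $\theta$, so each node lies in $W$ with probability at most $\theta$. Thus $\mathbb E|W|\le\theta n'\le u/\ell$. The normalizing constant is at most $(1+\theta)^{n'}\le e^{u/\ell}$. Hence
$$H(W\mid I)\le\frac u\ell\big(\ell+\log\ell+\log e\big)\le2u.$$
Since $\log\Lambda\le\ell\le u+\log u$, we also have $\log Q\le1+2\log u+\log\ell+2\ell\le5u$. So $H(X)\le7u$.

*Few nodes can remain uncovered.* Let $U\supseteq X$ be the set of nodes of $V'$ that lie in no negative test when the algorithm stops. Let $G$ be the event that the output is correct, $|W|<d$ and $|U\setminus X|\ge u\ell^2$.

Condition on $I$ and on the randomness of the algorithm, including its pools. Suppose $W$ gives the event $G$, and let $v\in U\setminus X$. Then $W\cup\{v\}$ produces the same results as $W$, and hence a wrong output. Its probability is $\theta$ times that of $W$. Different pairs $(W,v)$ give different sets $W\cup\{v\}$, because the output determines $W$. Summing and averaging gives $\epsilon\ge\theta u\ell^2\Pr(G)$, and so
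$$\Pr(G)\le\frac{\epsilon2^\ell}{u\ell}\le\frac1\ell.$$
By Markov's inequality, $\Pr(|W|=d)\le2/(\gamma\ell)$.

It follows that with probability at least
$$1-\epsilon-\frac1\ell-\frac2{\gamma\ell}-\gamma\ge1-2\gamma,$$
the core $K_I$ is not cheap and $|U|\le u+u\ell^2\le2u\ell^2$. On this event more than $t$ tests were negative. Hence $\mathbb E[L]\ge(1-2\gamma)t\ge(1-\eta)u\ell/\log\Lambda$. ∎

This completes the proof of Theorem 2.1.

## 7 Noisy Group Testing

Suppose now that each result is flipped independently with a fixed probability $\delta\in(0,1/2)$. For scheduled tests, [1] obtains $O_\delta\big(u(H(X)+\log n)\log(un)\big)$ tests. Its fully adaptive bound has an additive term of order $\log^2n$ and a coefficient on $H(X)$ larger than $1/(1-h(\delta))$. With cancellation, a fixed schedule attains that coefficient.

**Theorem 7.1.** *Let $n\ge2$, $1\le u\le n$ and $0<\epsilon\le1/2$. There is a random schedule of length $O_\delta(u\log(n/\epsilon))$ on which every $u$-bounded distribution has a policy with $P_e\le\epsilon$ and*
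$$\mathbb E[L]\le\frac{H(X)}{1-h(\delta)}+O_\delta\Big(u\log\frac{u\log n}{\epsilon}\Big).$$

*Proof.* Let $a=\lceil\log(5u(\log n)/\epsilon)\rceil$ and $\alpha=2^{-a}$. Give the nodes random signatures in $[M]$, where $M=u2^a\le2^{2a}$. The map $\sigma$ is injective on $X$ except with probability at most $u\alpha$.

**Finding the signatures.** In each of $O_\delta(a)$ rounds, place the signatures at random in $2u$ buckets and test every bucket. The bucket of $s$ reads positive with probability $1-\delta$ if $s\in\sigma(X)$, and with probability at most $1/2$ otherwise. Given $\sigma(X)$, the rounds are independent. Threshold the fraction of positive readings halfway between these values, as in [12]. By Hoeffding's inequality and a union bound, this recovers $\sigma(X)$ except with probability at most $\alpha$.

We analyze an ideal run in which the policy is told $\sigma(X)$ and whether $\sigma$ is injective on $X$, and stops if it is not. The real policy acts as if it had been told its estimate of $\sigma(X)$ and that $\sigma$ is injective. It stops if that message has probability zero. The two runs agree except with probability at most $2u\alpha$.

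**Finding the nodes.** Schedule $16a$ frames, each with $2u$ buckets and $w$ halving pools per bucket, where $w$ is chosen below. Treat $\sigma(X)$ as the set of survivors. Define $p_v$ as before, so that now $\sum_vp_v=1$. Test the halving pools of $s$ whenever it is open and isolated. Close $s$ with output $v$ as soon as $p_v\ge1-\alpha$.

A given $s$ is closed wrongly with probability at most $\alpha$. It is isolated in fewer than $4a$ frames with probability at most $e^{-2a}\le\alpha$.

To bound the chance that $s$ stays open, put $Z=\sum_{v\ne v'}\sqrt{p_vp_{v'}}\le n$. By concavity, $Z$ is a supermartingale. By Bayes' rule, a test for $s$ multiplies the expectation of a term by $2\sqrt{\delta(1-\delta)}$ if $A$ separates $v$ from $v'$, and by 1 otherwise. So it multiplies the expectation of $Z$ by
$$\zeta=\tfrac12+\sqrt{\delta(1-\delta)}<1.$$
Hence $Z\zeta^{-j}$ is a supermartingale, where $j$ counts the tests for $s$.

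While $s$ is open, $Z\ge1-\sum_vp_v^2>\alpha$. So the probability that $s$ ends open after at least $4aw$ tests is at most $n\zeta^{4aw}/\alpha$. This is at most $\alpha$ for some $w=O_\delta(1+(\log n)/a)$.

The total error is at most $5u\alpha\le\epsilon$. The length of the schedule is $O_\delta(u(a+\log n))=O_\delta(u\log(n/\epsilon))$.

**Bounding the number of tests.** For a halving test, put $\pi=\sum_{v\in A}p_v$. By (2), the test lowers the entropy of the posterior of $X$ in expectation by
$$h\big(\pi(1-\delta)+(1-\pi)\delta\big)-h(\delta)\ge1-h(\delta)-(2\pi-1)^2.$$
Also $\mathbb E_A(2\pi-1)^2=\Phi$, where $\Phi=\sum_vp_v^2$. So the number $L'$ of halving tests in the ideal run satisfies
$$(1-h(\delta))\,\mathbb E[L']\le H(X)+\mathbb E\sum_{\text{tests}}\Phi.\tag{5}$$

Fix $s$, and define
$$\psi(p)=\ln\frac{1+\alpha}{1+\alpha-p},\qquad\Psi=\sum_v\psi(p_v).$$
The function $\psi$ is convex with $\psi(0)=0$. So $\Psi$ is a submartingale, and $0\le\Psi\le\psi(1)\le a+1$.

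For a test for $s$, Bayes' rule gives
$$\mathbb E[(\Delta p_v)^2\mid A]\ge4(1-2\delta)^2p_v^2\,(\mathbf 1_{v\in A}-\pi)^2.$$
Since $\mathbb E_A|\mathbf 1_{v\in A}-\pi|=(1-p_v)/2$, we get $\mathbb E[(\Delta p_v)^2]\ge(1-2\delta)^2p_v^2(1-p_v)^2$.

The test multiplies $1-p_v$ by at most $1/\delta$, and $\alpha<1-p_v$ because $s$ is open. So $\psi''\ge\delta^2/(4(1-p_v)^2)$ between the old and new values of $p_v$. As $\mathbb E[\Delta p_v]=0$, Taylor's theorem gives
$$\mathbb E[\Delta\Psi]\ge\frac{\delta^2(1-2\delta)^2}{8}\,\Phi.$$
Each signature therefore contributes $O_\delta(a)$ to the last term of (5), for a total of $O_\delta(ua)$.

Finding the signatures costs another $O_\delta(ua)$ tests. Disagreement between the real and ideal runs adds at most $2u\alpha$ times the length of the schedule. This is $O_\delta(ua)$, because $u\alpha\le1/\log n$. ∎

## 8 Conclusion and Future Work

Allowing any scheduled test to be cancelled keeps the advance notice of semi-non-adaptive testing and removes the factor $u$ from the entropy term. Under (1), the worst-case cost that remains is $u\ell/\log\Lambda$, up to a factor $1\pm\eta$ and an additive $O_\eta(u)$. Neither tailoring the pools to the distribution nor reordering them improves this worst case.

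Theorem 2.1 does not describe the best schedule for a particular distribution, which may do much better. We have also not proved a matching lower bound for the additive term in Theorem 7.1. Finally, it would be useful to know the trade-off when the number of appointments per person is limited.
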